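# Polynomial Tubes: Deciding Existential Real Arithmetic with Singly Exponentially Many Overlapping Cylindrical Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FMplex method lowers the cost of eliminating variables from linear constraints from doubly to singly exponential. For polynomial constraints, the known bounds for methods based on cylindrical cells are doubly exponential. We give such a method with a singly exponential bound. The input consists of $m$ integer polynomials of degree $d$ and bit size $\tau$ in $n$ arbitrarily ordered variables, and a precision $N$. In time $(nmd(\tau+N))^{O(n^5)}$, we cover $[-1,1]^n$ by overlapping cylindrical cells with polynomial bounds. On each cell, every input polynomial has constant sign or absolute value at most $2^{-N}$. A cell is computed from a sample point by linear least squares, and the bound on the number of cells holds for every way of choosing uncovered samples. We deduce an approximate elimination of existential quantifiers over a box. With a known precision bound, we also obtain an exact, singly exponential satisfiability check for quantifier-free real arithmetic that computes neither resultants nor algebraic numbers. Its exponent is worse than that of critical point methods.

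## 1 Introduction

*Nonlinear real arithmetic (NRA)* is the first-order theory of polynomial constraints over the reals. Complete SMT solvers for its quantifier-free fragment work with *cylindrical cells*, in which each variable is bounded by functions of the preceding ones. Such cells are easy to sample and trivial to project.

These cells originate in *cylindrical algebraic decomposition (CAD)* [11]. Newer methods, such as NLSAT [16], NuCAD [5] and cylindrical algebraic coverings [1], pick a sample, generalize it to one cell, and continue outside the cells found so far. All worst-case bounds known to us for these methods are *doubly exponential* in the number of variables. *Singly exponential* algorithms exist [14, 21, 3], but they compute critical points and do not produce cylindrical cells.

For linear constraints, Nalbach, Promies, Ábrahám and Kobialka [19] removed one exponential from Fourier–Motzkin elimination. Their method *FMplex* commits to one bound per variable instead of combining all pairs of bounds. A branch of its search thus amounts to a triangular affine substitution, and every derived constraint is an input constraint under that substitution.

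We ask whether cell-based methods for NRA admit the same saving. Committing to one root per variable does not achieve it by itself, since the resultants that compare roots may square the degree at each level. We therefore commit to a triangular *polynomial* substitution, which follows the roots only as closely as necessary. We call the resulting cells *tubes*. With $S=nmd(\tau+N)$, our contributions are:

- A construction of a tube around any sample in a box. On the tube, every input polynomial has constant sign or absolute value at most $2^{-N}$.
- A proof that every sequence of such tubes, each built around a sample not yet covered, has length $S^{O(n^5)}$ (Theorem 3).
- An algorithm that covers $[-1,1]^n$ by these overlapping tubes in $S^{O(n^5)}$ bit operations (Theorem 4). It finds uncovered samples itself and calls no other decision procedure.
- An approximate existential quantifier elimination for weak constraints over a box, with polynomial witnesses (Theorem 5), and an exact singly exponential satisfiability check for all quantifier-free NRA formulas with integer coefficients (Theorem 6).

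Section 2 fixes notation. Section 3 constructs and counts tubes, and Section 4 turns them into a decision procedure. Section 5 discusses earlier work, and Section 6 lists what remains open.

## 2 Preliminaries

**Polynomials.** We fix $g_1,\dots,g_m\in\mathbb Z[x_1,\dots,x_n]$ of total degree at most $d$, with coefficients of absolute value at most $2^\tau$. Without loss of generality $n,d\ge2$ and $m,\tau\ge1$. We also fix an integer $N\ge1$ and put $\varepsilon=2^{-N}$ and $S=nmd(\tau+N)$. Constants hidden by $O(\cdot)$ are absolute.

For a polynomial or a tuple of polynomials $h$, the *coefficient sum* $|h|$ is the sum of the absolute values of all coefficients. For points, $|\cdot|_\infty$ is the maximum norm. We write $Q_s=[-s,s]^n$.

**Cells.** A *cylindrical cell* restricts each $x_l$ to an interval whose endpoints are continuous functions of $x_1,\dots,x_{l-1}$. A set is *$\varepsilon$-sign-invariant* if, for every $i$, one of the conditions $g_i>0$, $g_i<0$, $-\varepsilon\le g_i\le\varepsilon$ holds on the whole set. We record one such condition as the *label* of $g_i$.

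We use two known results. The second is needed only for Theorem 6.

**Theorem 1 (Components of sign conditions, see [2, Theorem 2.17]).** For $s$ polynomials of degree at most $\Delta$ in $\nu$ real variables, the realizations of all their sign conditions have together at most $(O(1)\,s\Delta)^\nu$ connected components.

**Theorem 2 (Precision bound).** There is an integer constant $c$ with the following property. Let $T\subseteq\mathbb R$ be defined by $\exists x_1\dots\exists x_n.\ \chi(t,x)$, where $\chi$ is quantifier-free with integer polynomials of degree at most $d$ and coefficients bounded by $2^\tau$. Then the interval $(0,2^{-\tau d^{cn}}]$ is contained in $T$ or disjoint from $T$.

Indeed, by [3, Theorem 14.16], $T$ is described by univariate integer polynomials of degree $d^{O(n)}$ and bit size $\tau d^{O(n)}$. Cauchy's bound applies to their nonzero roots.

### 2.1 Triangular Substitutions

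Let $J\ge2$ be an integer, to be chosen in Section 3. Put $W_0=1$ and $W_k=J^{k-1}$ for $k\ge1$. A monomial $u^\alpha$ in new variables $u_1,\dots,u_n$ has *weight* $\sum_k\alpha_kW_k$. The weight of a polynomial is the largest weight of its terms. A polynomial of weight less than $W_l$ involves only $u_1,\dots,u_{l-1}$. Let $\mathcal C_l$ be the real span of $u_l$ and the monomials of weight less than $W_l$.

**Definition 1 (Chart, tube).** A *chart* is a map $\Phi=(\Phi_1,\dots,\Phi_n)$ with $\Phi_l=r_lu_l+\phi_l$, where $r_l>0$ and $\phi_l$ has weight less than $W_l$. Its *tube* is $\Phi(Q_1)$.

Substituting a chart into a polynomial does not increase the weight. Back-substitution shows that the inverse of a chart is a chart, so charts form a group. With $b_l=\phi_l\circ\Phi^{-1}$, the tube is the cylindrical cell
$$\bigwedge_{l=1}^n\quad b_l(x_1,\dots,x_{l-1})-r_l\ \le\ x_l\ \le\ b_l(x_1,\dots,x_{l-1})+r_l. \tag{1}$$
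Each $b_l$ is a polynomial of degree less than $J^{l-1}$.

**Vector fields.** Let $\partial_l=\partial/\partial u_l$. We use three spaces of fields $Y=\sum_ly_l\partial_l$:

- $\mathfrak g$ consists of those with $y_l\in\mathcal C_l$ for all $l$;
- $\mathfrak n$ consists of those where each $y_l$ has weight less than $W_l$;
- $\mathfrak n_k$ consists of those in $\mathfrak n$ that involve only $u_k,\dots,u_n$ and $\partial_k,\dots,\partial_n$.

Thus $\mathfrak n_1=\mathfrak n$ and $\mathfrak n_{n+1}=0$. We put $|Y|=\sum_l|y_l|$. Fields act on tuples componentwise, and fields in $\mathfrak g$ never increase weights. For a chart $\Phi$,
$$Y\Phi_l=r_ly_l+\sum_{i<l}y_i\,\partial_i\phi_l. \tag{2}$$
Hence $Y\mapsto Y\Phi$ is a bijection from $\mathfrak g$ to $\prod_l\mathcal C_l$.

**Slices.** For a polynomial, tuple or field $h$, let $h^{[k]}$ collect the terms whose variable of smallest index is $u_k$. Let $h^{[n+1]}$ collect the constant terms. Then $h^{(k)}=\sum_{l\ge k}h^{[l]}$ results from setting $u_1=\dots=u_{k-1}=0$. For fields, these operations apply to the coefficients $y_l$.

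## 3 Tubes as Single Cell Construction

We build the chart at a sample $p$ in the elimination order $x_n,\dots,x_1$. At level $k$ we let $x_k$ move, and we adjust the later variables so that the input polynomials change as little as possible. We then choose the range of $x_k$ so that the remaining change has a prescribed size $w_k$.

The parameters are
$$D=dW_n,\qquad M=100(m+n)(D+1)^n,\qquad w_k=M^{-4(n+1-k)}\quad(1\le k\le n+1),$$
$$B=2md(d+1)^n3^d2^{\tau+N},\qquad \rho=\frac{w_1}{17B},\qquad C=M^{4n^2},\qquad \eta=\frac1{CM^3}.$$
We take for $J$ the least integer $J\ge2$ such that
$$2^J\rho\ge M^4. \tag{3}$$
Since $\log(M^4/\rho)\le S^{O(1)}+O(n^3\log J)$, we get $J=S^{O(1)}$ and $M=S^{O(n^2)}$. We will often use $M\ge100D$, $w_k/w_{k+1}=M^{-4}$, $B\le2^J$ and $\tau+N\le J\le M$.

Let $F=(g_1,\dots,g_m,x_1,\dots,x_n)$. For every chart $\Phi$, the tuple $F\circ\Phi$ lies in
$$H=\{(h_1,\dots,h_{m+n}) : h_i\text{ has weight at most }D\text{ for }i\le m,\ \ h_{m+l}\in\mathcal C_l\}.$$
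Both $H$ and $\mathfrak g$ have dimension at most $M$. The monomial $u_l$ in component $m+l$ is called *diagonal*. We write $h=h^{\mathrm d}+h^\circ$, where $h^{\mathrm d}$ collects the diagonal terms.

**Definition 2 (Norm at a sample).** For $p\in\mathbb R^n$ let $s_i=(g_i(p)^2+\varepsilon^2)^{1/2}$. The inner product at $p$ makes the monomials of all components of $H$ pairwise orthogonal, with the following norms:

- every monomial in a component $i\le m$ has norm $1/s_i$;
- every diagonal monomial has norm $1$;
- a monomial of weight $t<W_l$ in component $m+l$ has norm $(1+1/W_{l-1})^t$.

The last rule makes terms near the weight limit $W_l$ very expensive. This will make the limit harmless.

Within one component, the norm of a non-diagonal monomial is nondecreasing in its weight. A monomial field in $\mathfrak g$ multiplies each monomial by a factor of at most $D$, and it is injective on the monomials it does not annihilate. Therefore, for $Y\in\mathfrak g$ and $h\in H$,
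$$\|Yh^\circ\|\le D\,|Y|\,\|h-h(0)\|,\qquad \|\partial_kh\|,\ \|u_k\partial_kh\|\le D\,\|h-h(0)\|. \tag{4}$$

**Definition 3 (Chart at a sample).** Let $p\in\mathbb R^n$ and $r\in\mathbb R_{>0}^n$, and put $\Phi^{(n+1)}=p$. For $k=n,\dots,1$ let
$$\Phi^{(k)}=\Phi^{(k+1)}+r_ku_ke_k+\sum_{j\ge1}u_k^jZ_j,$$
where $e_k$ is the $k$th unit vector. Each $Z_j$ is a tuple of polynomials in $u_{k+1},\dots,u_n$ such that $Z_{j,l}=0$ for $l\le k$, and $u_k^jZ_{j,l}$ has weight less than $W_l$ for $l>k$. Successively for $j=1,2,\dots$, we choose $Z_j$ to minimize the norm at $p$ of the part of $F\circ\Phi^{(k)}$ of degree $j$ in $u_k$. The result is the chart $\Phi=\Phi^{(1)}$. We write $f=F\circ\Phi$.

The notation agrees with that for slices. The part to be minimized is
$$u_k^j\big((F'\circ\Phi^{(k+1)})\,Z_j+P_j\big),$$
where $F'$ is the Jacobian matrix and $P_j$ does not depend on $Z_j,Z_{j+1},\dots$. Since $F'$ contains an identity block, this linear least squares problem has a unique solution.

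Let $V_k$ be the space of fields in $\mathfrak n_k$ whose coefficients are divisible by $u_k$. Such fields have no $\partial_k$-component. If $X\in V_k$ is homogeneous of degree $j$ in $u_k$, then $X\Phi^{(k+1)}$ is a permitted value of $u_k^jZ_j$. The normal equations and the chain rule thus give
$$\langle f^{[k]},Xf^{(k+1)}\rangle=0\quad\text{and}\quad\langle u_k\partial_kf^{[k]},Xf^{(k+1)}\rangle=0\qquad\text{for all }X\in V_k. \tag{5}$$

Changing $r_k$ only rescales $u_k$ in $\Phi^{(k)}$. So $\|f^{[k]}\|^2=\sum_{j=1}^Dc_jr_k^{2j}$, where the $c_j\ge0$ depend on $p,r_{k+1},\dots,r_n$. The diagonal term gives $c_1\ge1$.

**Definition 4 (Admissible, core).** The pair $(p,r)$ is *admissible* if $p\in Q_2$ and $\|f^{[k]}\|=\theta_kw_k$ with $\theta_k\in[\frac12,1]$ for all $k$. The *core* of its chart is $\Phi(Q_\eta)$.

Every $p\in Q_2$ and $\theta\in[\frac12,1]^n$ determine $r_n,\dots,r_1$ uniquely. We write $\Phi[p,\theta]$ for the resulting chart. By the implicit function theorem, it depends smoothly on $(p,\theta)$.

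**Example 1.** Let $n=2$, $m=1$, $g_1=x_2-x_1^2$, $p=0$ and $\theta=(1,1)$. At level 2 we get $r_2=w_2\varepsilon/\sqrt{1+\varepsilon^2}$. At level 1, only the coefficient $z$ of $u_1^2$ in $\Phi_2$ becomes nonzero. It minimizes $(z-r_1^2)^2/\varepsilon^2+16z^2$. The tube is
$$|x_1|\le r_1\ \wedge\ \Big|x_2-\frac{x_1^2}{1+16\varepsilon^2}\Big|\le r_2,\qquad\text{where}\quad r_1^2+\frac{16r_1^4}{1+16\varepsilon^2}=w_1^2.$$
Its width in $x_1$ is inverse polynomial in $N$. An $\varepsilon$-sign-invariant axis-parallel box around $p$ has width $O(2^{-N/2})$.

**Lemma 1 (Sign invariance).** If $(p,r)$ is admissible, then $|\Phi_l-p_l|\le M^{-3}$ and $|g_i\circ\Phi-g_i(p)|\le s_iM^{-3}$. On the tube, $g_i$ has the sign of $g_i(p)$ if $|g_i(p)|\ge\varepsilon/2$. Otherwise its absolute value is at most $\varepsilon$.

*Proof.* We have $\|f-f(0)\|\le\sum_{k\le n}w_k\le2M^{-4}$, so Cauchy–Schwarz gives the bounds on the coefficient sums. A coefficient sum bounds the values on $Q_1$. Finally, $s_i\le3|g_i(p)|$ in the first case and $s_i\le2\varepsilon$ in the second. ∎

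The next lemma shows that each level multiplies sizes by a fixed factor instead of squaring them.

**Lemma 2 (Size).** The coefficients of $f$ are rational functions of $(p,r)$ with a common positive denominator. Numerators and denominator have degree $M^{O(n)}$. For rational $(p,r)$ of bit size $b$, the chart, its inverse and the description (1) can be computed in $(M^nb)^{O(1)}$ bit operations.

*Proof.* Say that a family of rational functions has *size* $\Delta$ if it can be written over one positive denominator with all degrees at most $\Delta$. Suppose that the $s_i^{-2}$ and the coefficients of $\Phi^{(k+1)}$ have size $\Delta$. Then the coefficients of the *Taylor terms* $(\partial^\alpha F/\alpha!)\circ\Phi^{(k+1)}$ have size $O(d\Delta)$.

The least squares solutions are $Z_j=L_jP_j$ for linear maps $L_j$, $j\le D$. Each $L_j$ arises by Cramer's rule from a positive definite Gram matrix of order at most $M$. Let $\mathcal E$ be the family of all products of an entry of some $L_j$ with a coefficient of a Taylor term. It has size $M^{O(1)}\Delta$.

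By Taylor's formula, $P_j$ is a sum of products of a Taylor term, a power $r_k^{j_0}$, and components of $Z_{j_1},\dots,Z_{j_t}$. Here $j_0+\dots+j_t=j$, and $t\ge2$ or $j_0\ge1$. In both cases $1+\sum_{i=1}^t(2j_i-1)\le2j-1$. By induction, each coefficient of $Z_j$ is $r_k^j$ times an integer polynomial of degree at most $2j-1$ in $\mathcal E$. So $\Phi^{(k)}$ has size $M^{O(1)}\Delta$, and $n$ levels give the first claim.

These integer polynomials have coefficient sum at most $2^{M^{O(1)}}$, so the same argument bounds bit lengths. Each level takes $M^{O(1)}$ arithmetic operations for polynomial products and Gaussian elimination. Inverting the chart takes $n$ substitutions, each of which multiplies bit lengths by $M^{O(1)}$. ∎

### 3.1 Rigidity

By (5), the change caused by moving $u_k$ cannot be reduced by further adjustments of the later variables. We now deduce that *every* small motion of the chart along $\mathfrak n$ changes $f$ noticeably. The constant depends only polynomially on $N$, although the tube may have width $2^{-N}$.

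**Lemma 3 (Rigidity).** Let $(p,r)$ be admissible and $1\le k\le n$.

(a) Let $X'\in\mathfrak n_k$ have no $\partial_k$-component, and put $A=\|X'f^{(k+1)}\|$. Then $|X'|\le MA/w_{k+1}$ and $\|X'f^{[k]}\|\le A/M^2$.

(b) Every $X\in\mathfrak n_k$ satisfies $w_k|X|\le17\,\|Xf^{(k)}\|$.

(c) $r_k\ge\rho$.

*Proof.* We use downward induction on $k$.

(a) For $k=n$ we have $X'=0$. Otherwise write $X'=\sum_{0\le j<D}u_k^jX_j$ with $X_j\in\mathfrak n_{k+1}$. The tuples $u_k^jX_jf^{(k+1)}$ are pairwise orthogonal and have no diagonal terms. Hence $\|X_jf^{(k+1)}\|\le\|u_k^jX_jf^{(k+1)}\|\le A$. Statement (b) at level $k+1$ gives
$$|X'|\le17DA/w_{k+1}\le MA/w_{k+1}.$$
The only diagonal term of $f^{[k]}$ is $r_ku_k$, which $X'$ annihilates. So (4) gives $\|X'f^{[k]}\|\le D|X'|w_k\le A/M^2$.

(b) Write $X=a\partial_k+X'$ with $a\in\mathbb R$ and $X'$, $A$ as in (a). Put $E=\|Xf^{(k)}\|$ and
$$h=a\,\partial_kf^{[k]}+X'f^{(k+1)}=Xf^{(k)}-X'f^{[k]}.$$
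By (a) and (4),
$$\|h\|\le E+A/M^2,\qquad A\le2E+2D|a|w_k. \tag{6}$$

We would like to apply (5) to $u_kX'$, but this field may exceed the weight limits. All monomials in $u_k,\dots,u_n$ have weights divisible by $W_k$. So the coefficient of $\partial_l$ in $X'$ has weight at most $W_l-W_k$. Let $X^{\rm top}$ collect, for all $l$, the terms of exactly this weight, and put $X^{\rm low}=X'-X^{\rm top}$. Then $u_kX^{\rm low}\in V_k$.

The top part is negligible. Since $X'$ lowers weights by at least $W_k$, the polynomial $X'\phi_l^{(k+1)}$ has weight less than $W_l-W_k$. By (2), the terms of weight $W_l-W_k$ in component $m+l$ of $X'f^{(k+1)}$ are therefore $r_l$ times the $\partial_l$-coefficient of $X^{\rm top}$. As $l>k$, their monomials have norm at least
$$(1+1/W_{l-1})^{(J-1)W_{l-1}}\ge2^{J-1},$$
and $r_l\ge\rho$ by induction. Thus $A\ge2^{J-1}\rho\,|X^{\rm top}|/M$, and (3) gives
$$3D\,|X^{\rm top}|\le A/M^2. \tag{7}$$

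Consider tuples in $H$ that involve only $u_k,\dots,u_n$, have no diagonal terms, and vanish in the components $m+l$ with $l<k$. On these, let $T$ multiply by $u_k$ and delete all terms that fall outside $H$. Its operator norm is at most $3$, because $(1+1/W_{l-1})^{W_k}\le3$ for $l>k$.

The operator $T$ deletes all of $X^{\rm top}(f^{(k+1)})^{\rm d}$. It deletes nothing from $\partial_kf^{[k]}$ or $X^{\rm low}f^{(k+1)}$. Hence
$$Th=a\,u_k\partial_kf^{[k]}+(u_kX^{\rm low})f^{(k+1)}+T\big(X^{\rm top}(f^{(k+1)})^\circ\big).$$
Take the inner product with $f^{[k]}$. The first term contributes at least $|a|\,\|f^{[k]}\|^2$ in absolute value, since every term of $f^{[k]}$ contains $u_k$. The second contributes zero by (5). The third has norm at most $A/M^2$ by (4) and (7). Dividing by $\|f^{[k]}\|\ge w_k/2$ and using (6), we obtain
$$|a|w_k/2\ \le\ 3\|h\|+A/M^2\ \le\ 3E+4A/M^2\ \le\ 4E+|a|w_k/4.$$
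So $|a|w_k\le16E$. Now (6) gives $A\le34DE\le ME$, and (a) gives $w_k|X'|\le A/M^3\le E$. This proves (b).

(c) Solving (2) for $l=k,\dots,n$ yields $X\in\mathfrak n_k$ with $X\Phi^{(k)}=r_ke_k$. Its $\partial_k$-coefficient is $1$. By the chain rule,
$$Xf^{(k)}=r_k\,\frac{\partial F}{\partial x_k}\circ\Phi^{(k)}.$$
By Lemma 1, all $|\Phi_l|\le3$. So the right side has norm at most
$$r_k\big(1+md(d+1)^n2^\tau3^d/\varepsilon\big)\le r_kB.$$
Now (b) gives $r_k\ge w_k/(17B)\ge\rho$. ∎

### 3.2 Bounding the Number of Tubes

FMplex can bound its search because a sub-problem is identified by a short description, its non-basis. Here, a low-precision floating-point rounding of $f$ plays that role. By rigidity, the chart cannot move far while this rounding stays fixed.

**Theorem 3 (Number of tubes).** Consider a sequence of admissible pairs $(p,r)$ in which no sample $p$ lies in the core of an earlier chart. Its length is at most $M^{O(n^3)}=S^{O(n^5)}$.

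*Proof.* Put $K=8M^2/(\eta w_1)$, $\gamma=2M/K$ and $L=2J+\lceil\log_2K\rceil$. Let
$$\mathcal T=\{b\,2^a : a,b\in\mathbb Z,\ |a|\le L,\ |b|\le2K\}.$$
Partition $\mathbb R^n\times\mathbb R^n_{>0}$ by the signs of $c(p,r)-t$, where $c$ ranges over the coefficients of $f$ and $t$ over $\mathcal T$. By Lemma 2, the parts are given by sign conditions on $M^{O(n^2)}$ polynomials of degree $M^{O(n)}$ in $2n$ variables. By Theorem 1, they have $M^{O(n^3)}$ connected components in total.

It suffices to prove the following claim. If $(p,r)$ is admissible and $(p',r')$ lies in the same component, then $p'$ lies in the core of the chart $\Phi$ of $(p,r)$. Let $\Phi'$ and $f'$ belong to $(p',r')$. All norms are taken at $p$.

*The tuples $f$ and $f'$ are close.* Every coefficient $c$ of $f$ satisfies $|c|\le B\le2^J$. Choose the least $a\ge-L$ with $|c|<2K2^a$. Then $c$ lies between two elements of $\mathcal T$ at distance $2^a$, and so does the corresponding coefficient $c'$ of $f'$. Hence
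$$|c-c'|\le|c|/K+2^{-L}.$$
All monomials have norm at most $4^J$, and $\|f\|\le M$. It follows that $\|f'-f\|\le\gamma$. The radii are coefficients of $f$ as well, and $r_l\ge\rho\ge2^{-J}$. So the numbers $\sigma_l=r_l'/r_l-1$ satisfy $\sum_l|\sigma_l|\le2n/K\le\gamma$.

*The charts $\Phi$ and $\Phi'$ are close.* Write $\Psi=\Phi^{-1}\circ\Phi'=\mathrm{id}+y$, so that $f'=f\circ\Psi$. Then
$$Y=\sum_ly_l\partial_l=X+\sum_l\sigma_lu_l\partial_l\qquad\text{with }X\in\mathfrak n.$$
Suppose that $|Y|\le\eta$. For a monomial $u^\alpha$ of $f$, the remainder $(u+y)^\alpha-u^\alpha-Yu^\alpha$ has coefficient sum at most $e^{D\eta}-1-D\eta\le D^2\eta^2$. Its weight is at most that of $u^\alpha$, and it vanishes for constant and diagonal monomials. Therefore
$$\|f'-f-Yf\|\le D^2\eta^2\sqrt M\,\|f-f(0)\|\le D^2\eta^2.$$
With (4), this gives $\|Xf\|\le(1+D)\gamma+D^2\eta^2$. Lemma 3(b) at level 1 now yields
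$$|Y|\le\gamma+\frac{17}{w_1}\big((1+D)\gamma+D^2\eta^2\big)\le\frac{M\gamma}{w_1}+\frac{17D^2\eta^2}{w_1}\le\frac\eta4+\frac\eta4,$$
where we used $\eta\le w_1/M^3$.

Thus $|Y|$ takes no value in $(\eta/2,\eta]$ as $(p',r')$ ranges over the component. It is continuous and vanishes at $(p,r)$, so $|Y|\le\eta/2$ on the whole component. In particular, $p'=\Phi(y(0))\in\Phi(Q_\eta)$. ∎

## 4 Tubes as Satisfiability Checking Procedure

Theorem 3 bounds the number of iterations of any loop that picks an uncovered sample and adds its tube. We still have to find such samples, and to recognize when none is left. We show that it suffices to probe $13^n$ points around each known sample.

### 4.1 Comparing Neighbouring Tubes

Probing works because nearby samples have tubes of nearly the same shape. We first prove an infinitesimal version. Dots denote derivatives along a path.

**Lemma 4.** Let $(p(t),\theta(t))$ be a smooth path in $Q_2\times[\frac12,1]^n$. Put $\Phi=\Phi[p,\theta]$, and define $Y\in\mathfrak g$ by $\dot\Phi=Y\Phi$. Then
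$$|Y|\le C\big(|Y^{(n+1)}|+|\dot\theta|_\infty\big).$$

*Proof.* By rescaling time, it suffices to show $|Y|\le C$ whenever the bracket is at most $1$. The chain rule gives $\dot f=Yf$. We show by downward induction that
$$|Y^{(k)}|,\ \|\dot f^{(k)}\|\ \le\ \kappa_k:=\frac1{w_k\cdots w_n},\qquad\kappa_{n+1}=1.$$
This suffices, since $\kappa_1\le C$.

For $k=n+1$, we have $\dot f^{(n+1)}=\sum_iy_i(0)\,(\partial_if)(0)$, which has norm at most $1$. In particular $|\dot s_i|/s_i\le1$. So the time derivative of the inner product is a bilinear form of norm at most $2$.

Let $k\le n$ and $\kappa=\kappa_{k+1}$. Let $\sigma_l$ be the coefficient of $u_l\partial_l$ in $Y$, so that $\dot r_l=\sigma_lr_l$. We have $Y^{[k]}=\sigma_ku_k\partial_k+X$ with $X\in V_k$. Hence
$$\dot f^{[k]}=h+\sigma_ku_k\partial_kf^{[k]}+Xf^{(k+1)}+Xf^{[k]},\qquad h=(Y^{(k+1)}f)^{[k]}. \tag{8}$$
Only non-diagonal terms of $f$ that contain $u_k$ contribute to $h$. They belong to $f^{[1]},\dots,f^{[k]}$, so (4) gives $\|h\|\le2D\kappa w_k$. Put $A=\|Xf^{(k+1)}\|$. By Lemma 3(a), $|X|\le MA/w_{k+1}$ and $\|Xf^{[k]}\|\le A/M^2$.

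*Bounding $A$.* By (4), $\|X(f^{(k+1)})^{\rm d}\|\le A+D|X|$. Since $|\sigma_l|\le\kappa$ for $l>k$, we get $\|X(\dot f^{(k+1)})^{\rm d}\|\le\kappa(A+D|X|)$. Adding the non-diagonal part gives
$$\|X\dot f^{(k+1)}\|\le\kappa(A+2D|X|)\le\kappa AM^2/w_{k+1}.$$
Now differentiate the first identity in (5), keeping the test field fixed at the current value of $X$. This yields
$$|\langle\dot f^{[k]},Xf^{(k+1)}\rangle|\le w_k\|X\dot f^{(k+1)}\|+2w_kA\le\kappa A/M^2+2w_kA.$$
Insert (8). The term with $\sigma_k$ vanishes by (5), so
$$A^2\le A\big(\kappa/M^2+2w_k+2D\kappa w_k\big)+A^2/M^2.$$
As $w_k\le M^{-4}$, it follows that $A\le\kappa$. Hence $|X|\le\kappa/(Mw_k)$.

*Bounding $\sigma_k$.* Differentiating $\|f^{[k]}\|^2=\theta_k^2w_k^2$ gives $|\langle\dot f^{[k]},f^{[k]}\rangle|\le2w_k^2$. Insert (8) again. Now the term $Xf^{(k+1)}$ drops out by (5), so
$$|\sigma_k|\,w_k^2/4\le2w_k^2+2D\kappa w_k^2+\kappa w_k/M^2.$$
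Thus $|\sigma_k|\le\kappa/(Mw_k)$.

Altogether, $|Y^{(k)}|\le\kappa+2\kappa/(Mw_k)\le\kappa/w_k$. Moreover, (8) gives $\|\dot f^{(k)}\|\le5\kappa\le\kappa/w_k$. ∎

We call $\Phi[p,\theta]$ *standard* if $p\in Q_{3/2}$ and $\theta\in[1-\eta,1]^n$.

**Lemma 5 (Neighbours).** Let $\Phi$ and $\Phi'$ be standard charts with $\Phi'(0)=\Phi(a)$ and $|a|_\infty\le7\eta$. For $0\le s\le\frac12$,
$$\Phi(a+Q_s)\subseteq\Phi'(Q_{2s})\qquad\text{and}\qquad\Phi'(Q_s)\subseteq\Phi(a+Q_{2s}).$$

*Proof.* For $t\in[0,1]$, put $p(t)=\Phi(ta)$ and interpolate $\theta$ linearly. By Lemma 1, $p(t)\in Q_2$. Let $\Psi_t=\Phi^{-1}\circ\Phi[p(t),\theta(t)]$. Then $\Psi_0=\mathrm{id}$ and $\Psi_t(0)=ta$. Also $\dot\Psi_t=Y\Psi_t$, with $Y$ as in Lemma 4. Evaluating at $u=0$ shows that the Jacobian matrix of $\Psi_t$ at $0$ maps the constant part of $Y$ to $a$.

Suppose $|\Psi_t-\mathrm{id}|\le1/M$. Then $|Y^{(n+1)}|\le2\sum_l|a_l|\le14n\eta$. Lemma 4 gives $|Y|\le15nC\eta$, and so
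$$|\dot\Psi_t|\le|Y|\,(1+D|\Psi_t-\mathrm{id}|)\le30nC\eta\le M^{-2}.$$
By continuity, $|\Psi_t-\mathrm{id}|\le M^{-2}$ for all $t\in[0,1]$.

Put $\Psi=\Psi_1=\Phi^{-1}\circ\Phi'$. On $Q_1$, the map $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz in the maximum norm, and it sends $0$ to $a$. This gives the second inclusion. For the first, let $b\in a+Q_s$. The map $u\mapsto b-(\Psi(u)-u)$ is a contraction of $Q_{2s}$ into itself, and its fixed point satisfies $\Psi(u)=b$. ∎

### 4.2 Covering the Box

To keep bit sizes bounded, we round all samples to the grid $\xi\mathbb Z^n$, where $\xi=\eta\,2^{-n(J+1)-1}$.

> **Algorithm 1:** $\texttt{Tube}(p)$, for rational $p\in Q_{3/2}$.
>
> 1. Set $\Phi^{(n+1)}:=p$.
> 2. For $k=n,\dots,1$:
>    - Solve the least squares problems of Definition 3 with $r_k=1$.
>    - By binary search, find the largest multiple $r_k$ of $\eta\rho/D$ with $\|f^{[k]}\|^2\le w_k^2$.
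>    - Rescale $u_k$ by $r_k$ to obtain $\Phi^{(k)}$.
> 3. Return $\Phi^{(1)}$.

> **Algorithm 2:** $\texttt{Cover}$.
>
> 1. Initialize a list $\mathcal L$ with $\texttt{Tube}(0)$.
> 2. For each $\Phi$ in $\mathcal L$, including those appended later, and each $a\in\eta\cdot\{-6,\dots,6\}^n$:
>    - Let $q$ be $\Phi(a)$ rounded to $\xi\mathbb Z^n$.
>    - If $q\in Q_{3/2}$ and $q$ lies in the core of no chart in $\mathcal L$, append $\texttt{Tube}(q)$.
> 3. Return the tubes of the charts in $\mathcal L$, labelled according to Lemma 1.

Squared norms are rational, so both algorithms use only exact rational arithmetic.

**Theorem 4 (Covering).** Algorithm 2 terminates after $S^{O(n^5)}$ bit operations. It returns $S^{O(n^5)}$ labelled $\varepsilon$-sign-invariant tubes whose union contains $[-1,1]^n$. Their bounds (1) are polynomials of degree $S^{O(n)}$ with rational coefficients.

*Proof.* *Algorithm 1 returns a standard chart.* Suppose the levels above $k$ satisfy $\theta_l\in[1-\eta,1]$. Let $r^*\le1$ be the radius that gives $\theta_k=1$. These data extend to an admissible pair, so $r^*\ge\rho$ by Lemma 3(c). The chosen radius thus lies between $(1-\eta/D)r^*$ and $r^*$. Hence $1\ge\theta_k\ge(1-\eta/D)^D\ge1-\eta$.

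*Running time.* By Theorem 3, the list never holds more than $S^{O(n^5)}$ charts. Samples and radii have bit size $M^{O(1)}$, so Lemma 2 bounds the cost of each chart. Membership in a core is tested by evaluating the inverse chart.

*Rounding.* Let $q$ be the rounding of $\Phi(a)$, and put $\tilde a=\Phi^{-1}(q)$. By Lemma 1, each $\phi_l$ is $1$-Lipschitz on $Q_1$. Since $r_l\ge\rho\ge2^{-J}$, induction on $l$ gives
$$|\tilde a_l-a_l|\le\frac{\xi+\max_{i<l}|\tilde a_i-a_i|}{\rho}\le(2/\rho)^l\xi\le\eta/2.$$

*Covering.* Let $U=\bigcup_{\Phi\in\mathcal L}\Phi(Q_{6\eta})$ at termination. The set $U\cap Q_1$ is closed and contains $0$. We show that it is also open in $Q_1$. As $Q_1$ is connected, this implies $Q_1\subseteq U$.

Let $x=\Phi(b)\in Q_1$ with $\Phi\in\mathcal L$ and $b\in Q_{6\eta}$. Choose a probe $a$ with $|a-b|_\infty\le\eta/2$, and let $q=\Phi(\tilde a)$ be its rounded sample. Then $|b-\tilde a|_\infty\le\eta$ and $|\tilde a|_\infty\le7\eta$.

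By Lemma 1, $|q-x|_\infty\le2M^{-3}$, so $q\in Q_{3/2}$. At termination we therefore have $q=\Phi'(a')$ for some $\Phi'\in\mathcal L$ and $a'\in Q_\eta$. Let $\Phi''$ be any standard chart with $\Phi''(0)=q$. Two applications of Lemma 5 give
$$x\in\Phi(\tilde a+Q_\eta)\subseteq\Phi''(Q_{2\eta})\subseteq\Phi'(a'+Q_{4\eta})\subseteq\Phi'(Q_{5\eta}).$$
Since $\Phi'$ is a homeomorphism of $\mathbb R^n$, the point $x$ is interior to $\Phi'(Q_{6\eta})\subseteq U$. ∎

### 4.3 Eliminating Variables and Deciding Satisfiability

A *box formula* $\chi$ is built from atoms $g_i\ge0$ with $\wedge$ and $\vee$, and it has all constraints $1\pm x_l\ge0$ as top-level conjuncts. Its *relaxation* $\chi^\varepsilon$ replaces every atom $g\ge0$ by $g\ge-\varepsilon$.

Given a labelled tube, declare an atom $g_i\ge0$ false if its label is $g_i<0$, and true otherwise. Call the tube a *candidate* if this assignment makes $\chi$ true.

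**Theorem 5 (Approximate elimination).** Let $\chi$ be a box formula of length $\ell$ over $g_1,\dots,g_m$, and let $0\le k\le n$. In $S^{O(n^5)}\ell^{O(1)}$ bit operations one can compute a disjunction $\zeta(x_1,\dots,x_k)$ of cylindrical cells with
$$\exists x_{k+1}\dots\exists x_n.\ \chi\quad\Longrightarrow\quad\zeta\quad\Longrightarrow\quad\exists x_{k+1}\dots\exists x_n.\ \chi^\varepsilon.$$
On each cell of $\zeta$, witnesses for the second implication are given by polynomials in $x_1,\dots,x_k$.

*Proof.* Run Algorithm 2 and keep the first $k$ conjuncts of (1) for each candidate. Every solution of $\chi$ lies in some tube. That tube is a candidate, because $\chi$ is monotone in its atoms. Conversely, every point of a candidate satisfies $\chi^\varepsilon$. A point satisfying the first $k$ conjuncts extends to a point of the tube by setting $x_l:=b_l(x_1,\dots,x_{l-1})$ for $l>k$. ∎

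Exact answers require a doubly exponentially small $\varepsilon$. We can afford this, since our bounds depend on $\log(1/\varepsilon)$ and not on $1/\varepsilon$.

**Theorem 6 (Exact satisfiability checking).** Let $\chi$ be any quantifier-free NRA formula of length $\ell$ over $g_1,\dots,g_m$. One run of Algorithm 2 on a rescaled input decides whether $\chi$ has a solution in $\mathbb R^n$. The total cost is $(m\tau)^{O(n^5)}d^{O(n^6)}\ell^{O(1)}$ bit operations.

*Proof.* Write $\chi$ with $\wedge$, $\vee$ and atoms $\pm g_i\ge0$, $\pm g_i>0$. For $t>0$, obtain $\chi_t$ by replacing every atom $g>0$ by $g-t\ge0$ and adding the conjuncts $1\pm tx_l\ge0$. Every $\chi_t$ implies $\chi$. If $\chi$ is satisfiable, then so is $\chi_t$ for all sufficiently small $t$.

By Theorem 2, $\chi$ is therefore equisatisfiable with $\chi_{t_0}$ for $t_0=2^{-\tau d^{cn}}$. Substitute $x/t_0$ for $x$ and clear denominators. This gives a box formula $\hat\chi$ with $O(m+n)$ polynomials of degree at most $d$ and bit size $\hat\tau=\tau d^{O(n)}$.

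The solution sets of the relaxations $\hat\chi^\varepsilon$ are compact and nested, and their intersection is the solution set of $\hat\chi$. So if $\hat\chi$ is unsatisfiable, then $\hat\chi^\varepsilon$ is unsatisfiable for all sufficiently small $\varepsilon$. By Theorem 2, the two formulas are equisatisfiable for $N=\hat\tau d^{cn}=\tau d^{O(n)}$.

With this precision, Theorem 5 for $k=0$ shows that $\chi$ is satisfiable if and only if a candidate exists. Here $S=m\tau d^{O(n)}$, which gives the stated cost. ∎

The yes/no answer is exact. In the satisfiable case, the sample of a candidate is guaranteed to satisfy only $\hat\chi^\varepsilon$. Exact solutions may all be irrational.

## 5 Relation to Other Methods

### 5.1 FMplex

From FMplex [19] we take the principle that a case should be one triangular substitution, with all derived data obtained by applying it to the input. FMplex chooses the substitution among the given bounds and is exact. Our substitution is chosen by least squares and is tied to a precision. This allows Lemma 2 to stay within rational functions of a single sample and its radii.

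### 5.2 Cylindrical Methods

Generalizing a sample to one cell is the basic step of NLSAT [16] and of the constructions in [7, 18]. NuCAD [5] and cylindrical algebraic coverings [1] already give up the global arrangement of a CAD, and the latter allow overlaps. All of them derive exact cell bounds from resultants and discriminants. Promies et al. [20] replace such bounds by simpler polynomials to make explanations cheaper. That heuristic is the closest precursor of our use of approximate bounds.

Chazelle, Edelsbrunner, Guibas and Sharir [9] construct exact stratifications whose size is $m^{O(n)}$ for fixed $n$ and $d$. The dependence on the degree remains doubly exponential in $n$.

The doubly exponential lower bounds of [12, 6] concern alternating quantifiers and decompositions in which the projections of any two cells are equal or disjoint. Our tubes are cylindrical individually, but they are not arranged in that way. We establish the covering property through neighbouring tubes, not by projecting conflicts level by level. Consequently, Theorem 3 gives no bound for NLSAT or for the algorithm of [1] as they stand.

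### 5.3 Critical Point and Interval Methods

Critical point methods decide satisfiability with $(md)^{O(n)}$ arithmetic operations [21, 3]. Theorem 6 does not improve on this. What is new is that a singly exponential bound is reached by generalizing samples to cylindrical cells, and that these cells cover the entire box. Classical real algebraic geometry enters only through the numerical bounds of Theorems 1 and 2.

Our relaxations are those of $\delta$-complete decision procedures [13]. These typically cover the domain by axis-parallel boxes, whose number can be polynomial in $1/\varepsilon$ even for fixed $n$. At the precision of Theorem 6, such a bound is doubly exponential.

### 5.4 Analytic Parametrizations

Covering semialgebraic sets by well-behaved charts goes back to Yomdin and Gromov, see the survey [22]. Cluckers, Friedland and Yomdin [10] obtain analytic coverings of size polylogarithmic in the inverse precision, with constants depending on the family of sets. Binyamini and Novikov [4] use triangular maps on complex cells and obtain bounds polynomial in the degree for each fixed dimension. These works do not give a singly exponential dependence on the dimension.

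Two further ideas have close relatives elsewhere. Neighbourhoods defined by polynomial coordinate changes and Taylor coefficients, together with comparisons like Lemma 5, appear in the work of Nagel, Stein and Wainger [17] and of Catlin [8]. Growing an atlas from neighbouring charts is standard in numerical continuation [15].

## 6 Conclusion

The step from doubly to singly exponential complexity that FMplex takes for linear constraints is also possible for cell-based solving of polynomial constraints. It suffices to let the cells overlap and to resolve signs only up to a precision. Since the cost is polynomial in the number of bits of that precision for each $n$, with an exponent polynomial in $n$, satisfiability is still decided exactly in singly exponential time.

The result is a worst-case bound. We have not implemented the method, and the constants, chosen to keep the proofs short, are far too large for practical use. Three questions remain open. Can the exponent $O(n^5)$ be lowered to $O(n)$? Can the tubes be made disjoint? Can cells with explicit algebraic bounds achieve exact sign invariance at singly exponential cost?
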